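# A market factor from independent news in multi-asset minority games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Minority Games with several assets, independent news and independent strategies, speculators are thought to create no correlation between prices. We show that this fails at long horizons once producers exert a net buying or selling pressure. The horizon is sent to infinity before the number $N$ of speculators. For the canonical game with two assets of equal complexity, Gaussian strategies and slow logit learning, we compute the large-$N$ covariance of returns throughout the predictable phase. The one-step correlation vanishes. With pressure on both assets, the long-horizon correlation tends to $\pm1$ at the efficiency transition. For any fixed number of assets, in the canonical game or the grand-canonical game with zero incentive, we start from a market that is efficient with a margin. A pressure of random direction then raises its predictability to a level below $\delta^2$. A single factor, whose loadings are the mean returns, typically carries all but a fraction $O(\delta\log N)$ of the long-horizon variance. This is proved for Gaussian strategies under best-score or logit choice, and for binary strategies under slow learning.

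## I. Introduction

The Minority Game (MG) [1,2] describes speculators who learn to exploit the predictable part of a return. Their learning minimizes the predictability $H$, and when they are numerous enough the market becomes efficient, with $H=0$ [3,4]. Most of this theory concerns one asset.

In real markets the correlation matrix of returns is dominated by one mode [5], and correlations grow with the horizon over which returns are measured [6]. Bianconi, De Martino, Ferreira and Marsili [7] introduced multi-asset MGs to ask whether speculation contributes to such correlations. They argued that one-step returns are uncorrelated and concluded that it does not, since their agents ignore risk. The review [8] reaches the same conclusion. The stationary theory was extended to more assets in [9], while the model of [10] obtains endogenous correlations from risk-minimizing investors. For one asset, Barato et al. [11] computed the permanent impact of a steady buyer by replicas and linear response, and Ortisi and Zuccolo [12] studied a diffusion approximation of the price.

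Here we show that speculators who ignore risk can make independent assets move together almost perfectly. The ingredient we add to [7] is a nonzero mean in the producers' demand, which is the perturbation of [11] applied to each asset. The mechanism is simple. An agent who keeps switching between two assets keeps her two scores close, and so imposes a linear constraint on the cumulated returns of both. Over long times, prices can fluctuate only in the directions that these constraints leave free. Near efficiency, one direction dominates.

Our first result expresses the long-horizon covariance of a generic finite game through the projection onto the free directions. The second evaluates it for two assets of equal complexity, with Gaussian strategies and slow learning.

The third and main result concerns any fixed number of assets. For most directions of the pressure, a market pushed just outside its efficient phase has a covariance nearly proportional to $rr^{T}$, where $r$ is the vector of mean returns. Mean returns are then proportional to factor loadings, as in one-factor pricing theory [13]. With Gaussian strategies this covers the best-score rule of [7], provided $\sqrt H\log N\to0$.

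These results occupy Sections II, III and IV. Section V states what remains open.

## II. Multi-asset Minority Games at long horizons

There are $K\ge2$ assets and $N$ speculators. At each step, asset $\gamma$ receives a pattern $\mu_\gamma(t)$, uniform on $\{1,\dots,P_\gamma\}$ and independent across assets and times. Agent $i$ picks an option $s_i(t)$. The options are $1,\dots,K$ in the canonical game. The grand-canonical game adds the option $0$ of abstaining, with a constant score (zero incentive to trade).

Returns, scores and log-prices are
$$A_\gamma(t)=A_\gamma^{\mu_\gamma(t)}(s(t)),\qquad A^\mu_\gamma(s)=B^\mu_\gamma+\frac1{\sqrt N}\sum_i a^\mu_{i\gamma}\delta_{s_i,\gamma},$$
$$U_{i\gamma}(t+1)=U_{i\gamma}(t)-\frac{a^{\mu_\gamma(t)}_{i\gamma}}{\sqrt N}A_\gamma(t),\qquad p_\gamma(T)=\sum_{t<T}A_\gamma(t).$$
The strategy entries $a^\mu_{i\gamma}$ are independent and either standard normal ("Gaussian") or uniform on $\pm1$ ("binary"). The producers' demand is
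$$B^\mu_\gamma=\beta_\gamma+\sqrt{\rho_\gamma}\,\zeta^\mu_\gamma ,$$
with $\rho_\gamma>0$ and independent standard normal $\zeta^\mu_\gamma$. We call $\beta\in\mathbb R^K$ the *pressure*. A positive $\beta_\gamma$ amounts to $\beta_\gamma\sqrt N$ traders who always buy.

Choices are made before the current patterns are drawn. Put $R_i=\max_\gamma U_{i\gamma}-U_{is_i}$. A rule is *admissible* if, for some $C$, $\mathbb P(R_i(t)>x\mid\text{past})\le Ce^{-x/C}$ for all $i,t,x$. The best-score rule of [7] has $R_i=0$. The logit rule, in which agents choose independently with probabilities proportional to $e^{\eta U_{i\gamma}}$, is also admissible. *Slow learning* means the logit rule with $T\to\infty$ and then $\eta\to0$, at fixed $N$.

We study
$$\Sigma_T=\frac1T\operatorname{Cov}\,p(T),$$
where the covariance is over news and choices, at fixed $a$ and $B$.

### Geometry of the stationary state

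Work in $\mathbb R^n$, $n=\sum_\gamma P_\gamma$, with one block of coordinates per asset. Define
$$\xi_{i\gamma}=\frac{a_{i\gamma}}{\sqrt{NP_\gamma}},\qquad u_\gamma=\frac{(1,\dots,1)}{\sqrt{P_\gamma}},$$
both supported on block $\gamma$. Let $\xi_{i0}=0$, $b^\mu_\gamma=B^\mu_\gamma/\sqrt{P_\gamma}$ and $u(c)=\sum_\gamma c_\gamma u_\gamma$. For probability vectors $\pi_i$ on the options, set
$$y(\pi)=b+\sum_{i,\gamma}\pi_{i\gamma}\xi_{i\gamma}.$$
For a pure profile $s$ this gives $y(s)^\mu_\gamma=A_\gamma^\mu(s)/\sqrt{P_\gamma}$.

Let $y$ be the unique shortest vector of the form $y(\pi)$. The predictability is $H=|y|^2$, and we put $r_\gamma=u_\gamma\cdot y$. Let $F_i$ be the set of options minimizing $\xi_{i\gamma}\cdot y$. Every minimizer $\pi$ has $\pi_i$ supported on $F_i$. Define
$$V=\operatorname{span}\{\xi_{i\gamma}-\xi_{i\gamma'}:\ \gamma,\gamma'\in F_i,\ i\le N\},$$
and let $\Pi$ be the orthogonal projection onto $V^\perp$. The role of such spans in the efficiency transition is known [4,14].

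Call the game *regular* if some minimizer has $\pi_{i\gamma}>0$ for all $i$ and all $\gamma\in F_i$.

**Lemma 1.** *We have $\Pi y=y$, and the map $b\mapsto y$ is 1-Lipschitz. For any strategies, Lebesgue-almost every $b$ is regular. Near a regular $b$ the map is affine with derivative $\Pi$.*

*Proof.* By definition $y\perp V$. The point $y-b$ is the projection of $-b$ onto the polytope $\{\sum\pi_{i\gamma}\xi_{i\gamma}\}$, which gives the Lipschitz bound.

The linear form $x\mapsto y\cdot x$ is minimal on the face $\sum_i\operatorname{conv}\{\xi_{i\gamma}:\gamma\in F_i\}$, whose direction space is $V$. Regularity says that $y-b$ lies in the relative interior of this face. If it fails, $-b$ lies in the sum of $V^\perp$ and a proper subface. These are finitely many sets of dimension less than $n$.

If $b$ is regular and $b'$ is small, then $y+\Pi b'$ is attainable for $b+b'$ and has the same sets $F_i$. It therefore satisfies the optimality conditions. ∎

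Given $s$, the noise due to the news is described by the bilinear form
$$\mathcal C_s(f,f')=\sum_\gamma P_\gamma\operatorname{Cov}_\mu\!\big(f^\mu_\gamma A^\mu_\gamma(s),\,f'^\mu_\gamma A^\mu_\gamma(s)\big),\tag{1}$$
with $\mu$ uniform in each block. Put $\bar{\mathcal C}_T=T^{-1}\sum_{t<T}\mathbb E\,\mathcal C_{s(t)}$.

**Theorem 1.** *In a regular game, for any admissible rule and any fixed initial scores, $\mathbb E\,p(T)/T\to r$ and*
$$(\Sigma_T)_{\gamma\gamma'}=\bar{\mathcal C}_T(\Pi u_\gamma,\Pi u_{\gamma'})+O(T^{-1/4}).$$

The form (1) does not couple different blocks. All long-horizon correlation therefore comes from $\Pi$.

*Proof.* Constants here may depend on the game, the rule and the initial scores. Let
$$z^\mu_\gamma(t)=\sqrt{P_\gamma}\sum_{t'<t}A_\gamma(t')\,\delta_{\mu_\gamma(t'),\mu}-t\,y^\mu_\gamma .$$
With $v_{i\gamma}=-\xi_{i\gamma}\cdot y$, we have
$$p_\gamma(t)=tr_\gamma+u_\gamma\cdot z(t),\qquad U_{i\gamma}(t)=U_{i\gamma}(0)+tv_{i\gamma}-\xi_{i\gamma}\cdot z(t).\tag{2}$$
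The increments of $z$ are bounded. Given the past and $s=s(t)$, they have mean $y(s)-y$ and covariance $\mathcal C_s$. Thus $z(T)=X(T)+\sum_{t<T}(y(s(t))-y)$, where $X$ is a martingale with covariance $T\bar{\mathcal C}_T$.

Fix a minimizer $\pi$ as in the definition of regularity. Since $\pi_i$ is supported where $v_{i\gamma}$ is largest, (2) gives
$$z\cdot(y(s)-y)=\sum_i\Big(\xi_{is_i}-\sum_\gamma\pi_{i\gamma}\xi_{i\gamma}\Big)\cdot z\le\sum_iR_i+C.\tag{3}$$
Hence $\mathbb E|z(t+1)|^{2j}\le\mathbb E|z(t)|^{2j}+C(1+\mathbb E|z(t)|^{2j-2})$ for $j=1,2,3$. It follows that $\mathbb E|z(t)|^6\le Ct^3$, which proves the claim about the mean.

Call $t$ *bad* if $s_i(t)\notin F_i$ for some $i$. By (2), this forces $R_i\ge ct-C|z|-C$. So $\mathbb P(t\text{ bad})\le Ct^{-3}$, and the total number of bad times is in $L^2$ by Minkowski's inequality. At all other times $y(s)-y\in V$. Therefore $\Pi z(T)-\Pi X(T)$ is bounded in $L^2$.

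It remains to bound $z_V=z-\Pi z$. The function
$$\Psi(x)=\sum_i\Big(\sum_\gamma\pi_{i\gamma}\,\xi_{i\gamma}\cdot x-\min_{\gamma\in F_i}\xi_{i\gamma}\cdot x\Big)$$
is nonnegative, continuous and positively homogeneous. By regularity it vanishes only on $V^\perp$. Hence $\Psi(z)=\Psi(z_V)\ge c|z_V|$. The $v_{i\gamma}$ are equal on $F_i$, so (2) and the identity in (3) yield
$$z_V\cdot(y(s)-y)\le-c|z_V|+\sum_iR_i+C+C|z_V|\mathbf 1_{t\text{ bad}}.$$
Since $|z_V|\le Ct$, the increment of $\mathbb E|z_V|^4$ is at most
$$\mathbb E\big[-4c|z_V|^3+C|z_V|^2+C\big]+Ct^3\,\mathbb P(t\text{ bad})\le C .$$
So $\mathbb E|z_V(T)|^4\le CT$. Altogether $p_\gamma(T)-Tr_\gamma-(\Pi u_\gamma)\cdot X(T)$ has $L^2$ norm $O(T^{1/4})$, and the theorem follows. ∎

Slow learning makes $\bar{\mathcal C}_T$ computable. The potential in the next proof is the multi-option version of one used in [4].

**Lemma 2.** *Under the logit rule, the choice probabilities $\pi(t)$ satisfy*
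$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E|y(\pi(t))-y|^2\le C\eta,$$
*where $C$ depends on the game but not on $\eta$.*

*Proof.* Let $\pi$ be a minimizer. The quantity $\sum_i\big(\eta^{-1}\log\sum_\gamma e^{\eta U_{i\gamma}}-\pi_i\cdot U_i\big)$ is nonnegative. By Taylor's formula, its expected increment is at most $-(y(\pi(t))-y)\cdot y(\pi(t))+C\eta$. Optimality of $y$ bounds this by $-|y(\pi(t))-y|^2+C\eta$. Now sum over $t$. ∎

With high probability (w.h.p.) as $N\to\infty$, each strategy matrix has operator norm $O(\sqrt N)$. On this event, averaging (1) over independent choices with probabilities $\pi$ gives
$$\mathbb E_\pi\mathcal C_s(f,f)=\sum_{\gamma,\mu}(f^\mu_\gamma)^2\big[(Y^\mu_\gamma)^2+\nu^\mu_\gamma\big]-\sum_\gamma\big(f_\gamma\cdot y(\pi)_\gamma\big)^2+O(|f|^2/N),\tag{4}$$
where
$$Y^\mu_\gamma=\sqrt{P_\gamma}\,y(\pi)^\mu_\gamma,\qquad \nu^\mu_\gamma=\frac1N\sum_i(a^\mu_{i\gamma})^2\pi_{i\gamma}(1-\pi_{i\gamma}).$$
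The error comes from the variances of the $f_\gamma\cdot y(s)_\gamma$, which sum to at most $\sum_{i,\gamma}(f\cdot\xi_{i\gamma})^2$.

## III. Exact correlations in the canonical game with two assets

Take the canonical game with $K=2$, Gaussian strategies, $P_1=P_2=P$, $P/N\to\alpha$ and $\rho_1=\rho_2=\rho$. The pressure $\beta\in\mathbb R^2$ is fixed. For a standard normal $Z$ and $k>0$, put
$$\phi=\mathbb P(k|Z|<1),\qquad q=\mathbb E\min(k^2Z^2,1),\qquad\Lambda=\rho+\tfrac14+\tfrac12|\beta|^2 .$$
Since $(4\Lambda+q)/k^2$ decreases from $\infty$ to $0$, there is a unique $k$ with
$$2\alpha k^2=4\Lambda+q .$$
Set $w=1-\phi/(2\alpha)$. Then $w>0$ exactly when $\phi k^2-q<4\Lambda$. The function
$$\phi k^2-q=\sqrt{2/\pi}\,k\,e^{-1/(2k^2)}-(1-\phi)\tag{5}$$
increases from $0$ to $\infty$ with $k$. So $w>0$ exactly when $\alpha$ exceeds a critical value $\alpha_c(\Lambda)$, and $w\to0$ as $\alpha\downarrow\alpha_c$. These are the usual stationary equations of the MG [3], with $w=1/(1+\chi)$.

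Define further
$$\tau^2=\Lambda+\frac q4,\qquad\psi=\frac{1-\phi}4,\qquad\lambda=\frac1{\tau^2}-\frac w{\Lambda+\psi},$$
$$w_\parallel=w+\frac\lambda2|\beta|^2,\qquad\sigma^2=w^2\Big(\rho+\frac{1+q}4\Big)+\frac{1-q}4 .$$
By (5), $\Lambda+\psi-w\tau^2=(1-\phi+\phi k^2-q)/4$ is positive, so $\lambda>0$.

**Theorem 2.** *In this game let $\alpha>\alpha_c$. Under slow learning, followed by $N\to\infty$, the following limits hold in probability. The mean returns tend to $w\beta$. The covariance of the one-step return $A(t)$, with $t$ uniform in $[0,T)$, tends to $\sigma^2I$. The matrix $\Sigma_T$ tends to the matrix $\Sigma$ with eigenvalues*
$$\Sigma_\parallel=w_\parallel\sigma^2+\tfrac12w^2(1-w_\parallel)(1+2w_\parallel)|\beta|^2\quad\text{along }\beta,$$
$$\Sigma_\perp=w\sigma^2+\tfrac12w^3(1-w)|\beta|^2\quad\text{on }\beta^\perp .$$

The last statement means that $\limsup_{\eta\to0}\limsup_{T\to\infty}\|\Sigma_T-\Sigma\|\to0$ in probability, and the others are read in the same way.

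At $\beta=0$ we get $\Sigma=w\sigma^2I$, in agreement with the conclusion of [7]. If instead $\beta_1\beta_2\ne0$, then $\Sigma_{12}=(\Sigma_\parallel-\Sigma_\perp)\beta_1\beta_2/|\beta|^2$. Three regimes follow.

* **Near efficiency.** As $\alpha\downarrow\alpha_c$, we have $\Sigma_\perp\to0$ and $\Sigma_\parallel\to|\beta|^2(1-q)/(8\tau^2)>0$. The correlation tends to $\operatorname{sign}(\beta_1\beta_2)$, although the mean returns tend to zero.
* **Weak pressure.** If the game is predictable at $\beta=0$, then $2(\Sigma_\parallel-\Sigma_\perp)/|\beta|^2\to\lambda\sigma^2+w^2(1-w^2)>0$ as $\beta\to0$. The correlation has the sign of $\beta_1\beta_2$.
* **Strong pressure.** As $|\beta|\to\infty$ along a ray, $1-w$ is of order $1/|\beta|$ and $1-w_\parallel=O(|\beta|^{-2})$. So $\Sigma_\perp$ diverges while $\Sigma_\parallel$ stays bounded. The correlation tends to $-\operatorname{sign}(\beta_1\beta_2)$.

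*Proof of Theorem 2.* Write $\pi_{i1}=(1+m_i)/2$ and $n=2P$. Let $G$ be the $n\times N$ standard Gaussian matrix with columns $G_i=(a_{i1},-a_{i2})$. Put $g=\sum_iG_i/\sqrt N$ and $J=\operatorname{diag}(I,-I)$. Then $Y=\sqrt P\,y$ is the shortest vector of the form
$$\Omega+\frac{Gm}{2\sqrt N},\quad m\in[-1,1]^N,\qquad\text{where }\ \Omega=B+\tfrac12Jg .$$
Write $\langle x,x'\rangle=x\cdot x'/n$ and $d=\operatorname{rank}\Pi$.

Let $F=\{i:G_i\cdot Y=0\}$. Almost surely any $n$ or fewer columns are independent. So if $Y\neq0$, then $|F|<n$, $d=n-|F|$ and the minimizer $m$ is unique. By regularity, $F=\{i:|m_i|<1\}$.

We first prove that, in probability,
$$\begin{gathered}|m|^2/N\to q,\quad d/n\to w,\quad\langle Y,Y\rangle\to w^2\tau^2,\quad\langle\Omega,Y\rangle\to w\Lambda,\\ \langle\Omega,\Pi\Omega\rangle\to\Lambda(w+\lambda\Lambda),\quad\langle g,Y\rangle\to0,\quad\langle g,\Pi\Omega\rangle\to0 .\end{gathered}\tag{6}$$
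Steps 1 and 2 do this in a reference model, where $\Omega\sim N(0,\Lambda I)$ is independent of $G$. Step 3 returns to the game.

*Step 1: the first line of (6).* We use the convex Gaussian min-max theorem [15]. For compact sets and a continuous function $\kappa$, let
$$\Phi=\min_m\max_x\,[x\cdot Gm+\kappa(m,x)],\qquad\Phi'=\min_m\max_x\,[\,|m|\,g''\!\cdot x-|x|\,g'\!\cdot m+\kappa(m,x)],$$
with $g',g''$ independent standard Gaussian vectors. Then $\mathbb P(\Phi<c)\le2\mathbb P(\Phi'\le c)$. If the sets are convex and $\kappa$ is convex-concave, then also $\mathbb P(\Phi>c)\le2\mathbb P(\Phi'\ge c)$.

Apply this, given $\Omega$, to $\min_m|t\Omega+Gm/(2\sqrt N)|/\sqrt n$, with $x$ in the unit ball. Up to a uniform $o(1)$, the objective of $\Phi'$ is the positive part of
$$\Big(t^2\Lambda+\frac{|m|^2}{4N}\Big)^{1/2}-\frac{g'\cdot m}{2N\sqrt{2\alpha}} .$$
On the cube this is strongly convex for the norm $|m|/\sqrt N$. At $t=1$, the vector $kg'$ clipped to $[-1,1]$ satisfies the optimality conditions up to $o(1)$. Its value tends to $\tau-k\phi/(2\sqrt{2\alpha})=w\tau>0$. Hence $\langle Y,Y\rangle\to w^2\tau^2$.

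The same argument works for $t$ near $1$. The limiting value has derivative $\Lambda/\tau$ at $t=1$, by the envelope theorem. The finite-$N$ value is convex in $t$, so its derivative $\langle\Omega,Y\rangle/\langle Y,Y\rangle^{1/2}$ also tends to $\Lambda/\tau$.

Next apply the first inequality of the theorem to the set of $m$ whose empirical law is at least a fixed distance from the law of the clipped $kZ$. By strong convexity, w.h.p. this set contains no minimizer. Thus $|m|^2/N\to q$ and $|F|/N\ge\phi-o(1)$, that is, $d/n\le w+o(1)$.

Finally, Gaussian integration by parts and Lemma 1 give $\mathbb E\,\Omega\cdot Y=\Lambda\,\mathbb E\,d$, as in [16]. Since $|Y|\le|\Omega|$, we may pass to the limit and obtain $\mathbb E\,d/n\to w$. Together with the upper bound, this gives $d/n\to w$.

*Step 2: the second line of (6).* Fix a set $F$ and signs $(m_i)_{i\notin F}$. Put
$$\Theta=\Omega+\sum_{i\notin F}\frac{m_iG_i}{2\sqrt N}.$$
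Let $\Pi$ project orthogonally to $(G_i)_{i\in F}$, and let $Y=\Pi\Theta$. Whether these data describe the minimizer is decided by $(G_i)_{i\in F}$, by $\Theta$, and by the numbers $G_i\cdot Y$ for $i\notin F$. Condition on all of these.

The component of $\Omega$ orthogonal to $Y$ is then Gaussian. Its mean is a multiple of the same component of $\Theta$. Its covariance is $\Lambda\psi_N/(\Lambda+\psi_N)$ times the identity, where $\psi_N=(N-|F|)/(4N)$.

The projection $\Pi'=\Pi-YY^T/|Y|^2$ annihilates both $Y$ and $\Theta$. So $|\Pi'\Omega|^2$ is $\Lambda\psi_N/(\Lambda+\psi_N)$ times a $\chi^2_{d-1}$ variable. This holds for each choice of $F$ and signs, and Step 1 gives
$$\langle\Omega,\Pi\Omega\rangle\to\frac{\Lambda^2}{\tau^2}+\frac{w\Lambda\psi}{\Lambda+\psi}=\Lambda(w+\lambda\Lambda).$$

Random sign changes of the columns of $G$ preserve its law and leave $Y$ and $\Pi$ unchanged. For $x=Y$ or $x=\Pi\Omega$, the mean square of $g\cdot x$ over these signs is $|G^Tx|^2/N=O(n)$. Hence $\langle g,x\rangle\to0$.

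*Step 3: back to the game.* In both models, $G$ has the same conditional law given $(g,\Omega)$. The quantities in (6) are invariant under simultaneous rotations of $G$ and $\Omega$. Their conditional law therefore depends only on the triple $(|g|^2,|\Omega|^2,g\cdot\Omega)$.

Pair the patterns of asset 1 with those of asset 2. In each model the triple is then a sum of $P$ i.i.d. vectors that have a density on $\mathbb R^3$, finite variance and mean $(2,2\Lambda,0)$. For such sums the central limit theorem holds in total variation [17]. The two limiting Gaussians are nondegenerate and so have the same null sets. Thus events whose probability vanishes in the reference model also have vanishing probability in the game. This proves (6) for the game.

*Step 4: the law of the coordinates.* Let $\mathbf 1_\gamma=\sqrt P\,u_\gamma$ and $L_\gamma=\Pi\mathbf 1_\gamma$. Given $(g,\Omega)$, the law of $G$ is invariant under rotations that fix these two vectors. Consequently, for $x,x'\perp g,\Omega$ determined by $(g,\Omega)$ and of norm $O(\sqrt n)$,
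$$\langle x,\Pi x'\rangle-w\langle x,x'\rangle,\quad\langle x,Y\rangle,\quad\langle x,\Pi\Omega\rangle,\quad\langle x,\Pi g\rangle\ \longrightarrow\ 0 .$$
Up to an error of norm $o(\sqrt n)$, the vector $\mathbf 1_\gamma$ equals $\beta_\gamma\Omega/(2\Lambda)$ plus such an $x$. Combined with (6), this determines the projections of $Y$ and $L_\gamma$ on $\operatorname{span}(g,\Omega,\mathbf 1_1,\mathbf 1_2)$. They are asymptotically
$$w\Omega\qquad\text{and}\qquad w\mathbf 1_\gamma+\tfrac12\lambda\beta_\gamma\Omega .$$
In particular, the cross-impact matrix $\partial r_\gamma/\partial\beta_{\gamma'}=u_\gamma\cdot\Pi u_{\gamma'}$ tends to
$$\mathcal I=wI+\tfrac12\lambda\beta\beta^T .$$

The remaining components of $(Y,L_1,L_2)$ are jointly rotation invariant in the orthogonal complement of that span. In block $e$, the coordinates of $\Omega$ are i.i.d. $N(\beta_e,\rho+\frac14)$. So the empirical law of the coordinates of $(Y,L_1,L_2)$ in block $e$ converges, with all moments, to a Gaussian. Its means are $w\beta_e$ and $\mathcal I_{\gamma e}$, and its covariance does not depend on $e$.

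We know that $\langle Y,Y\rangle\to w^2\tau^2$, $\langle L_\gamma,Y\rangle=\langle\mathbf 1_\gamma,Y\rangle\to w\beta_\gamma/2$ and $\langle L_\gamma,L_{\gamma'}\rangle\to\mathcal I_{\gamma\gamma'}/2$. These fix the covariance:
$$\operatorname{Var}Y=w^2\Big(\rho+\frac{1+q}4\Big),\quad\operatorname{Cov}(L,Y)=\frac w2(1-w_\parallel)\beta,\quad\operatorname{Cov}L=\frac{\mathcal I-\mathcal I^2}2 .$$

*Step 5: the covariance of returns.* By Lemma 2 and uniqueness of the minimizer, slow learning turns time averages into averages over independent choices with probabilities $(1\pm m_i)/2$.

The matrix with entries $(G^\mu_i)^2-1$ has norm $o(N)$ in probability, since the fourth powers of its singular values have expected sum $O(N^3)$. Hence $\nu^\mu_\gamma\to(1-q)/4$ in mean square over $\mu$.

The one-step variances therefore tend to $\operatorname{Var}Y+(1-q)/4=\sigma^2$. The one-step cross term is $\operatorname{Cov}(u_1\cdot y(s),u_2\cdot y(s))=O(1/N)$.

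By Theorem 1 and (4),
$$\Sigma=\frac{1-q}4\,\mathcal I+\sum_{e=1,2}\operatorname{Cov}_e(YL).$$
For jointly Gaussian $(Y,L)$ with means $(\bar Y,\bar L)$ and $c=\operatorname{Cov}(L,Y)$, Wick's formula gives
$$\operatorname{Cov}(YL)=(\operatorname{Var}Y)(\operatorname{Cov}L+\bar L\bar L^T)+\bar Y^2\operatorname{Cov}L+cc^T+\bar Y(\bar Lc^T+c\bar L^T).$$
Summing over the two blocks, we obtain
$$\Sigma=\sigma^2\mathcal I+\tfrac12w^2|\beta|^2(\mathcal I-\mathcal I^2)+\tfrac12w^2(1-w_\parallel^2)\beta\beta^T .$$
This matrix has the stated eigenvalues. ∎

## IV. One factor in canonical and grand-canonical games with many assets

We now show that the collapse of $\Sigma$ to rank one needs neither two assets nor slow learning. Fix $K\ge2$, let $P_\gamma/N\to\alpha_\gamma>0$, and take either version of the game.

Let $\mathcal Y_0$ be the set of vectors $y(\pi)$ at $\beta=0$. We say that the market is *efficient with margin* $\kappa>0$ if w.h.p. $\mathcal Y_0$ contains the ball of radius $\kappa$ about the origin. Proposition 4 verifies this for crowded markets.

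We push such a market just outside its efficient phase. Draw a direction $\omega$ from a fixed bounded density on the unit sphere of $\mathbb R^K$. Independently, draw $\ell$ uniformly from $(0,\delta)$. Let $\beta$ be the positive multiple of $\omega$ for which $H=\ell^2$. This multiple is unique, because
$$W(\beta):=\sqrt H=\operatorname{dist}(-u(\beta),\mathcal Y_0)$$
is convex, vanishes near $0$ and tends to infinity.

With $\hat r=r/|r|$, the share of variance outside the direction of the mean returns is
$$\mathcal R_T=1-\frac{\hat r\cdot\Sigma_T\hat r}{\operatorname{tr}\Sigma_T}.$$
Since $\Sigma_T$ is positive semidefinite, $\Sigma_T/\operatorname{tr}\Sigma_T=\hat r\hat r^T+O(\sqrt{\mathcal R_T})$.

**Theorem 3.** *Suppose the market is efficient with a margin. There are constants $C,\delta_0>0$ with the following property. For $\delta\le\delta_0$ and $M\ge1$, both allowed to depend on $N$, the bounds below hold with probability at least $1-C/M-o(1)$ over $a,\zeta,\omega,\ell$.*

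*(a) For Gaussian strategies, $\limsup_T\mathcal R_T\le M\delta\log N$ under every admissible rule and for all initial scores.*

*(b) For Gaussian strategies and slow learning, $\limsup_{\eta\to0}\limsup_T\mathcal R_T\le M\delta$.*

*(c) For binary strategies and slow learning, $\limsup_{\eta\to0}\limsup_T\mathcal R_T\le M\delta\log N$.*

*In each case the corresponding lower limit of $\hat r\cdot\Sigma_T\hat r$ is at least $1/C$.*

The factor thus keeps a variance of order one, although $|r|\le\delta$. The proof rests on the fact that a convex surface has bounded curvature on average.

*Proof.* By Lemma 1 and Fubini's theorem, almost surely almost every pressure is regular. Since $W$ is Lipschitz, the random $\beta$ has a density given $a,\zeta$. So it is almost surely regular.

Put $\hat y=y/W$ and $\theta=\nabla W=r/W$, so that $\theta_\gamma=u_\gamma\cdot\hat y$ and $|\theta|\le1$. Let $h(x)=\max_{y'\in\mathcal Y_0}(-x\cdot y')$. The margin says that $h(x)\ge\kappa|x|$. Since $\min_\pi x\cdot y(\pi)=x\cdot u(\beta)-h(x)$, optimality of $y$ gives
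$$x\cdot u(\beta)-h(x)\le W|x|\ \text{ for all }x,\qquad\theta\cdot\beta=W+h(\hat y)\ge\kappa .\tag{7}$$
W.h.p. $\mathcal Y_0$ lies in a ball of constant radius. Then $|\beta|\le C$, and $|y(s)|\le C$ for all profiles $s$. By (7), $|\theta|\ge1/C$.

Let $c_1,\dots,c_{K-1}$ be an orthonormal basis of $\theta^\perp$, chosen as a function of $\theta$. Put $f_j=\Pi u(c_j)$ and $f_0=\Pi u(\hat r)$. As $\Pi\hat y=\hat y$,
$$1\ge|f_0|\ge f_0\cdot\hat y=|\theta|\ge1/C.\tag{8}$$
By Theorem 1, it suffices to bound $\bar{\mathcal C}_T(f_j,f_j)$ from above for $j\ge1$, and $\bar{\mathcal C}_T(f_0,f_0)$ from below.

*Step 1: curvature.* Fix $a,\zeta$ for which the margin holds and almost every pressure is regular. We claim that for uniform $\omega$ and almost every $\ell$,
$$\mathbb E_\omega\sum_{j\ge1}|f_j|^2\le\frac{(K-1)\,\ell}\kappa .\tag{9}$$

At a regular point, Lemma 1 and $\hat y\cdot u(c_j)=0$ give $\partial^2_{c_j}W=|f_j|^2/\ell$.

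Let $\Gamma$ be the Minkowski functional of the convex body $\{W\le\ell\}$. It is convex and homogeneous of degree one. It is $1/\kappa$-Lipschitz, because the body contains the ball of radius $\kappa$. It solves $W(x/\Gamma(x))=\ell$. By (7) and the implicit function theorem, it is smooth near the ray through any regular boundary point $\beta$. Differentiating this equation twice in the tangent direction $c_j$ gives $\partial^2_{c_j}W=(\theta\cdot\beta)\,\partial^2_{c_j}\Gamma$ at $\beta$. Therefore
$$\frac1\ell\sum_{j\ge1}|f_j|^2\le|\beta|\,\Delta\Gamma(\beta)=\Delta\Gamma(\omega).$$

Apply the divergence theorem to mollifications of $\Gamma$, and then Fatou's lemma. The integral of $\Delta\Gamma$ over the unit ball is at most $1/\kappa$ times the area of the sphere. By homogeneity, this integral equals $1/(K-1)$ times the integral of $\Delta\Gamma$ over the sphere. This proves (9).

The density of $\omega$ is bounded. So for any constant $C'$, Markov's inequality gives
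$$\sum_{j\ge1}|f_j|^2\le M\delta/C'\tag{10}$$
with probability at least $1-C/M-o(1)$, where $C$ depends on $C'$.

*Step 2: pure profiles always fluctuate.* There is $\varepsilon_0>0$ such that the following holds w.h.p. For every profile $s$ and asset $\gamma$, no interval of length $\varepsilon_0$ contains more than half of the values $A^\mu_\gamma(s)$.

Indeed, the statement does not involve $\beta$. Given the strategies and $s$, the values $A_\gamma^\mu(s)-\beta_\gamma$ are independent, with densities at most $(2\pi\rho_\gamma)^{-1/2}$. The statement therefore fails for a given $(s,\gamma)$ with probability at most $2^{P_\gamma}(C\varepsilon_0)^{P_\gamma/2-1}$. For small $\varepsilon_0$, this survives a union bound over the at most $(K+1)^N$ profiles.

*Step 3: Gaussian strategies.* In each block, rotate all strategies by a rotation that fixes $u_\gamma$ and $\zeta_\gamma$. This preserves their law and the function $W$, and hence also $\beta$, $\theta$ and the $c_j$. It rotates $y$ and every $f_j$.

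So for $f$ equal to any of these vectors, $f_\gamma$ is a vector in $\operatorname{span}(u_\gamma,\zeta_\gamma)$ plus a vector of uniform direction in the complement. Consequently, w.h.p. the numbers $\sqrt{P_\gamma}f^\mu_\gamma$ have three properties:

1. Their squares are at most $C|f_\gamma|^2\log N$.
2. Their mean fourth power is at most $C|f_\gamma|^4$.
3. Their empirical law is within Lévy distance $o(1)$ of a possibly degenerate Gaussian with second moment $|f_\gamma|^2$.

The first property and $|y(s)|\le C$ give $\mathcal C_s(f_j,f_j)\le C|f_j|^2\log N$ for every $s$.

Under slow learning we use Lemma 2 and (4) instead. W.h.p. all $\nu^\mu_\gamma\le1$, whatever the probabilities $\pi$. The second property and the Cauchy–Schwarz inequality then give the bound $C|f_j|^2$.

We next show that w.h.p. $\mathcal C_s(f_0,f_0)\ge1/C$ for every $s$. By (8), some block has $|f_{0,\gamma}|\ge1/C$. In that block, let $(D,A)$ have the empirical law of the pairs $(\sqrt{P_\gamma}f^\mu_{0,\gamma},A^\mu_\gamma(s))$. Then $\mathcal C_s(f_0,f_0)\ge\operatorname{Var}(DA)$.

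Suppose this variance tended to zero along a sequence of games and profiles with $N\to\infty$ that satisfy the properties above. Pass to a weak limit. In the limit:

* $D$ is Gaussian and not identically zero;
* $\mathbb EA^2<\infty$;
* $A$ is not constant, by Step 2;
* $DA$ is constant.

If $D$ is degenerate, or if the constant is zero, then $A$ is constant. Otherwise $\mathbb EA^2$ is a positive multiple of $\mathbb ED^{-2}=\infty$. Both cases are impossible. Together with (10), this proves (a) and (b).

*Step 4: binary strategies.* Now $\nu^\mu_\gamma=\nu_\gamma\le\frac14$ does not depend on $\mu$, and
$$\nu_\gamma=\mathbb E_\pi|y(s)_\gamma|^2-|y(\pi)_\gamma|^2\ge\varepsilon_0^2/8-|y(\pi)|^2$$
by Step 2. The Cauchy–Schwarz inequality gives $\sum_\mu(f^\mu_\gamma Y^\mu_\gamma)^2\ge(f_\gamma\cdot y(\pi)_\gamma)^2$. For $\delta_0$ small, (4), (8) and Lemma 2 therefore bound $\bar{\mathcal C}_T(f_0,f_0)$ below by $1/C$ in the slow-learning limit.

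For the upper bound it suffices, by (4), to show that w.h.p. $\max|Y^\mu_\gamma|\le C\sqrt{\log N}$ at the minimizer. First fix a deterministic pressure with $|\beta|\le C$. Let $\pi'$ minimize $|y(\pi)|^2$ with the coordinate $(\gamma,\mu)$ left out. Comparing the two minimizations shows that $|y^\mu_\gamma|\le|y(\pi')^\mu_\gamma|$.

Since $\pi'$ is independent of the omitted row, $\sqrt{P_\gamma}\,y(\pi')^\mu_\gamma$ is sub-Gaussian with a bounded parameter. Take a union bound over all coordinates and over a net of pressures of mesh $N^{-1/2}$. Lemma 1 extends the bound to all $|\beta|\le C$. Together with (10), this proves (c). ∎

It remains to show that the margin hypothesis is satisfied by crowded markets, and that the factor can involve all the assets.

**Proposition 4.** *Let strategies be Gaussian or binary. Fix $K$, the $\rho_\gamma$ and the ratios $\alpha_\gamma/\alpha_{\gamma'}$.*

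*(i) If the $\alpha_\gamma$ are small enough, the market is efficient with a margin.*

*(ii) Suppose that all $\alpha_\gamma$ equal a small enough $\alpha$, and that $\omega$ lies in a small enough fixed cap around $(1,\dots,1)/\sqrt K$. Then w.h.p. $\hat r_\gamma\ge1/(2\sqrt K)$ for every $\gamma$.*

*Proof.* Write $h(x)=\sum_i\max_\gamma(-\xi_{i\gamma}\cdot x)-b_0\cdot x$, where $b_0$ is $b$ at zero pressure. Let $\bar h=\mathbb Eh$.

After centering, the sum has sub-Gaussian increments with parameter $C|x-x'|/\sqrt{\min_\gamma P_\gamma}$. Dudley's inequality [18] bounds its supremum over the unit ball by $C\sqrt{n/\min_\gamma P_\gamma}$ w.h.p. Also $|b_0|^2\to\sum_\gamma\rho_\gamma$. Hence w.h.p.
$$|h(x)-\bar h(x)|\le C_0|x|\quad\text{for all }x,$$
where $C_0$ depends only on the fixed data.

Keeping two options in the maximum and using Khintchine's inequality, we get
$$\bar h(x)\ge\tfrac N2\,\mathbb E|(\xi_{1\gamma}-\xi_{1\gamma'})\cdot x|\ge c|x_\gamma|/\sqrt{\alpha_\gamma}$$
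for any two distinct assets. This proves (i).

For (ii), let $h_0(t)=\mathbb E\max_\gamma|t_\gamma|Z_\gamma$, with independent standard normal $Z_\gamma$. In the grand-canonical game the maximum also includes $0$. By the central limit theorem, $\sqrt\alpha\,\bar h(u(t))\to h_0(t)$ uniformly for $|t|\le1$. Jensen's inequality, conditioning on the sums $\sum_\mu a^\mu_{i\gamma}$, gives $\bar h(\hat y)\ge\bar h(u(\theta))$. So by (7), the vector $\beta'=\sqrt\alpha\,\beta$ satisfies w.h.p.
$$t\cdot\beta'\le h_0(t)+C\sqrt\alpha\,|t|\ \text{ for all }t,\qquad\theta\cdot\beta'\ge\max\{h_0(\theta),c\}-C\sqrt\alpha ,$$
with $c,C$ independent of $\alpha$.

Take any limit point of solutions $(\beta',\theta)$ of these inequalities as $\alpha\to0$ and the cap shrinks. Its $\theta$ is nonzero and maximizes $\sum_\gamma t_\gamma/h_0(t)$. Every maximizer has nonnegative entries.

If $t,t'\ge0$ are not proportional, then with positive probability $t_\gamma Z_\gamma$ and $t'_\gamma Z_\gamma$ have unique and different maximizing indices. Hence $h_0(t+t')<h_0(t)+h_0(t')$. The maximizing direction is therefore unique, and by symmetry it is $(1,\dots,1)$. Compactness gives (ii). ∎

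**Corollary 5.** *In the setting of Proposition 4(ii), take Gaussian strategies, the best-score rule of [7], and $\delta\log N\to0$. As $T\to\infty$ and then $N\to\infty$, the correlation of $p_\gamma(T)$ and $p_{\gamma'}(T)$ tends to $1$ in probability for every pair of assets. The same holds under slow learning with binary strategies, and under slow learning with Gaussian strategies whenever $\delta\to0$.*

*Proof.* Let $M\to\infty$ slowly in Theorem 3. Then $\Sigma_T/\operatorname{tr}\Sigma_T-\hat r\hat r^T\to0$, and all $\hat r_\gamma$ are at least $1/(2\sqrt K)$. ∎

## V. Conclusions

The absence of one-step correlations in multi-asset MGs does not imply that speculators leave assets uncorrelated. When producers exert a net pressure, agents who switch between assets tie the cumulated returns together. For two assets of equal complexity, with Gaussian strategies and slow learning, the resulting correlation is explicit and can take either sign. Near efficiency, under the hypotheses of Theorem 3, a single factor dominates for any fixed number of assets. Its loadings are the mean returns.

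Several questions are left open:

* For the best-score rule we need Gaussian strategies and $\sqrt H\log N\to0$. The logarithm arises because we cannot exclude that volatility concentrates on a few patterns.
* We take $T\to\infty$ first, and do not estimate how long the correlations take to build up.
* The grand-canonical game with a nonzero incentive to trade is not covered.
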